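# The Price of Preservation: Tight Headroom Bounds for Deterministic Permission Allocators

Claude

*Autonomous unpublished manuscript*

## Abstract

When consumable permissions overlap, a monitor must choose which grant pays for a call before it sees the rest of the workflow. Agenra charges the first grant that fits, and its authors prove that a ledger with more residual capacity then loses no client. We ask how efficient a charging rule can be while that theorem remains true. We measure a rule by its *headroom*, the factor by which quotas must exceed a client's needs to guarantee admission. First-fit has no finite headroom. We consider deterministic rules that charge finite quotas irrevocably and deny a call only when every matching grant is exhausted.

For ledgers with $n$ grants, the least worst-case headroom compatible with the theorem is $(1+o(1))\,n/\ln n$. Charging the largest residual attains this bound. The matching lower bound holds even for rules that are tailored to the ledger and remember the whole history. A random choice among such rules still needs headroom $\Omega(n/\log^2 n)$ to succeed with constant probability.

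If preservation is required only for quota increases between fresh tasks, headroom $\lceil\log_2 n\rceil+4$ suffices. This is within four of the lower bound for arbitrary deterministic online rules. The construction splits each grant into priced tiers and runs on an ordinary first-fit ledger. The two forms of preservation thus differ exponentially in the spare authority they require.

## 1 Introduction

An application that lets an agent spend permissions must decide how much quota to issue. Too little blocks legitimate work, while every spare unit is available to a compromised agent. When grants overlap, the amount needed depends on the *allocator*, the rule that selects a grant for each call. Shivakumar, Priya and Gao use first-fit in Agenra and prove that added capacity never loses a client [1, Section 7.1]. Following Barth and Mitchell [2], they also show that no deterministic online allocator completes every feasible client [1, Section 5.2]. We study how close an allocator can come while keeping their preservation theorem.

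Suppose a task calls A a total of $\alpha$ times and then calls B once. The first grant covers A and B, and the second covers only A. One unit of the first grant and $\alpha$ units of the second would suffice. Now issue $\alpha$ times both amounts. First-fit spends the whole first grant on A and denies B. No fixed factor of spare quota protects such tasks.

Online load balancing offers rules that need only a logarithmic factor [3, 4]. A rule that balances load can, however, lose a client when a quota is raised (Section 3). Replacing first-fit therefore puts the preservation theorem at risk.

That theorem comes in two strengths. *Quota monotonicity* compares fresh tasks: larger quotas must admit every client that smaller quotas admit. *Residual monotonicity* compares arbitrary states: a state with at least as much left on every grant must admit every continuation of the other. Agenra's capacity extensions are defined by residuals, and its simulation proves the second property. Its certificates for fresh registrations need only the first.

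The difficulty in the lower bound is that a residual-monotone rule need not be symmetric or follow one priority order. It may favor different grants at different scales, and its preferences may form cycles. We encode all its pairwise choices in one tournament. Convexity then identifies a grant that the rule protects no better than the symmetric rule would, and we build a client that drains it.

For deterministic allocators that never refuse a call they could pay for, we contribute:

1. A sharp limit on Agenra's theorem. The least worst-case headroom under residual monotonicity is $(1+o(1))\,n/\ln n$ (Theorems 5.1 and 6.5). Randomizing over such allocators saves at most a further logarithmic factor (Proposition 6.6).
2. A quota-monotone allocator with headroom $\lceil\log_2 n\rceil+4$, optimal up to an additive four (Theorem 5.2 and Proposition 6.1). It also preserves clients under appended grants and independent swaps.
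3. The quota cost of widening. The same factors are sufficient, and in the worst case necessary, to compensate for an arbitrary widening of permissions (Section 5.3).

## 2 Ledger and Allocator Model

A ledger has grants $1,\dots,n$. Grant $j$ covers a set of resources and has a finite quota $m_j\in\{0,1,2,\dots\}$. A call names a resource and *matches* the grants that cover it. A *client* is a finite sequence of calls. It is *feasible within* $d=(d_1,\dots,d_n)$ if each call can be assigned to a matching grant, with at most $d_j$ calls assigned to $j$. Vectors are compared coordinatewise.

**What an allocator may do.** An allocator is a deterministic rule that sees the ledger, the earlier calls and the current call. It irrevocably charges one unit to a matching grant that has quota left. Throughout, allocators are *live*: they deny a call only if every matching grant is exhausted. A client is *admitted* if none of its calls is denied.

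**The two preservation properties.** Fix the resource sets. A *state* $(m,w)$ consists of quotas $m$ and a client $w$ admitted from them. Let $r(m,w)$ be the vector of residual quotas, and let $\mathrm{Cont}(m,w)$ be the set of $v$ such that $wv$ is admitted from $m$. Write $\varepsilon$ for the empty client. An allocator is *quota-monotone* if

$$m\le m'\ \Longrightarrow\ \mathrm{Cont}(m,\varepsilon)\subseteq \mathrm{Cont}(m',\varepsilon),$$

and *residual-monotone* if

$$r(m,w)\le r(m',w')\ \Longrightarrow\ \mathrm{Cont}(m,w)\subseteq \mathrm{Cont}(m',w').$$

The second property is equivalent to the first together with $\mathrm{Cont}(m,w)=\mathrm{Cont}(r(m,w),\varepsilon)$. This equation says that unused quota can be rolled over into a fresh ledger without changing what is admitted.

**Measuring spare authority.** An allocator has *headroom* $\alpha$, a positive integer, if it admits every client feasible within $d$ whenever $m\ge\alpha d$. It does not know $d$. Headroom $\alpha$ implies every larger headroom. Table 1 gives the least headroom achievable on all ledgers with $n$ grants.

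**Table 1.** Worst-case headroom of deterministic live allocators with finite quotas.

| Requirement | Least headroom | Evidence |
|---|---|---|
| First-fit in declared order | Unbounded, already for $n=2$ | Section 1 |
| Residual-monotone | $(1+o(1))\,n/\ln n$ | Theorems 5.1 and 6.5 |
| Quota-monotone | Between $\lfloor\log_2 n\rfloor+1$ and $\lceil\log_2 n\rceil+4$ | Theorem 5.2, Proposition 6.1 |
| None | The same range | Lower bound due to [3] |

**Relation to Agenra's contracts.** Our upper bounds use only the set of grants that each call matches. They therefore cover argument constraints and discovered resources, provided the compared runs see the same matching sets. A call with several effects counts as several unit calls, and the user and application ledgers are treated separately. Our lower bounds need only one ledger with constant resources and single-effect calls.

## 3 How Familiar Rules Handle Overlap

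Our examples and lower bounds use the *pair ledger*. Each grant $j$ has a private resource $a_j$. Each two grants $i,j$ share a resource $a_{ij}=a_{ji}$ that no other grant covers.

**Balancing can lose a client.** Consider the rule that charges the grant with the smallest used fraction, with ties going to the earlier grant. For equal quotas this is the BALANCE rule [5]. Take three grants and the client

$$a_1\;a_2\;a_3\;a_{12}\;a_{23}\;a_3 .$$

With quotas $(2,2,2)$, the last three calls are charged to grants 1, 2 and 3, and the client completes. Raise the middle quota to three. Now $a_{12}$ goes to grant 2, since $1/3<1/2$. Then $a_{23}$ goes to grant 3, since $1/2<2/3$, and the last call is denied. The rule is not quota-monotone.

**Comparing residuals exposes a large grant.** The rule that charges the largest residual avoids this anomaly, but it has a different weakness. Choose a large grant $h$ and a partner $j$ whose quota is slightly below $h$'s residual. A client that uses a $1/\alpha$ share of $j$ through $a_{hj}$ has all those calls charged to $h$. This shrinks $h$ by a factor of about $1-1/\alpha$. After about $\alpha\ln\alpha$ successively smaller partners, $h$ cannot pay for its own $1/\alpha$ share.

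This calculation suggests the threshold $n\approx\alpha\ln\alpha$. Section 5 shows that the rule has no asymptotically worse client. Section 6 finds such a sequence of partners for every residual-monotone rule.

## 4 Charging Priced Units

Both of our allocators follow one scheme. Each grant $j$ has a fixed list of *units* $(j,1),(j,2),\dots$, and each unit has a positive price that does not depend on the quotas. Quota $m_j$ makes the first $m_j$ units available. A call consumes the cheapest available unit of a matching grant. Ties go to the earlier grant and then to the earlier unit. We call this a *priced allocator*. It is live by construction.

### 4.1 Properties Shared by All Prices

The first lemma is the capacity argument of [1], applied to individual units.

**Lemma 4.1 (Nested availability).** *If $U\subseteq U'$ are finite sets of available units, every client that a priced allocator admits from $U$ is admitted from $U'$. Hence every priced allocator is quota-monotone. It also preserves clients under appended grants and under swaps of adjacent grants that no call matches together, provided each grant keeps its prices.*

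*Proof.* Suppose a call consumes $u$ from $U$. From $U'$ it consumes a unit $u'$ that either equals $u$ or precedes it in the charging order. In the latter case $u'\notin U$. In both cases $U\setminus\{u\}\subseteq U'\setminus\{u'\}$, and induction gives the first claim. Raising a quota or appending a grant only adds units. An independent swap leaves the charging order among the units matching any one call unchanged. ∎

The second lemma compares the price paid with a feasible assignment, in the style of the potential argument of Aspnes et al. [4]. Write $J=\{j:d_j\ge1\}$.

**Lemma 4.2 (Total price).** *Consider a nonempty admitted prefix of a client feasible within $d$. Suppose that just before its last call, each $j\in J$ has an available unit of price $\pi_j$. Then the units consumed by the prefix have total price at most $\sum_{j\in J}d_j\pi_j$.*

*Proof.* Fix a feasible assignment. The stated unit of $j$ was available at every call of the prefix. Each of the at most $d_j$ calls assigned to $j$ therefore paid at most $\pi_j$. ∎

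### 4.2 Two Price Schedules

**Largest residual first.** Give unit $(j,y)$ the price $1/y$. A grant then spends its units in decreasing order of index, and a call is charged to a matching grant with the largest residual.

**Nested tiers.** Give each grant a permanent integer *width* $L_j\ge0$, subject to the Kraft-type condition

$$\sum_j 2^{-L_j}\le \tfrac12. \tag{1}$$

Units belong to tiers $t=0,1,2,\dots$, and a unit in tier $t$ has price $2^{-t}$. For $d\ge1$, let $\kappa(d)=\lceil\log_2 d\rceil$ and define

$$q_j(d,t)=\begin{cases}\min(2^t,d)&\text{if }t\le\kappa(d)+L_j,\\ 0&\text{otherwise.}\end{cases}$$

Set $q_j(0,t)=0$. Each $q_j(d,t)$ is nondecreasing in $d$, so we can build the unit list in stages $d=1,2,\dots$. Stage $d$ appends $q_j(d,t)-q_j(d-1,t)$ units of tier $t$, in increasing order of $t$.

After stage $d$, the list has $d$ units in each of the tiers $\kappa(d),\dots,\kappa(d)+L_j$. Its length is

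$$(2^{\kappa(d)}-1)+(L_j+1)\,d\;<\;(L_j+3)\,d. \tag{2}$$

The lower tiers hold units left from earlier stages. Keeping them makes the allocator monotone, and they number fewer than $2d$.

## 5 What the Allocators Guarantee

### 5.1 Keeping the Residual Form

**Theorem 5.1 (Largest residual first).** *Largest residual first is residual-monotone. On $n\ge2$ grants it has headroom $\alpha$ whenever $\alpha\ln(\alpha/2e)\ge n-1$. For large $n$ it therefore has headroom*

$$\left\lceil \frac{n}{\ln n-\ln\ln n-2}\right\rceil .$$

*Proof.* In a state with residuals $r$, the available units are exactly those $(j,y)$ with $y\le r_j$. Lemma 4.1 gives residual monotonicity.

Let a client be feasible within $d$, and let $m\ge\alpha d$. Call a grant $j\in J$ *low* if its residual is at most $m_j/\alpha$. The hypothesis implies $\alpha>2$, so initially no grant is low. While none is low, each call's assigned grant has quota left, and no call is denied. It suffices to show that no grant ever becomes low.

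Suppose otherwise. Take the prefix ending with the first call that makes a grant $h$ low, and let $r$ be the residuals just before that call. Then $r_j>m_j/\alpha$ for all $j\in J$. Let $\Phi_j$ be the total price of the units of $j$ consumed by the prefix. Lemma 4.2 gives

$$\sum_{j\in J}\Phi_j\le\sum_{j\in J}\frac{m_j}{\alpha r_j}. \tag{3}$$

For $j\in J\setminus\{h\}$, telescoping gives

$$\frac{m_j}{\alpha r_j}-\frac1\alpha=\sum_{y=r_j+1}^{m_j}\frac{m_j/\alpha}{y(y-1)}\le\sum_{y=r_j+1}^{m_j}\frac1y=\Phi_j,$$

because $y-1\ge r_j>m_j/\alpha$.

For $h$, the term on the right of (3) is less than one. Also $r_h\le m_h/\alpha+1\le 2m_h/\alpha$, so

$$\Phi_h=\sum_{y=r_h}^{m_h}\frac1y>\ln\frac{m_h}{r_h}\ge\ln\frac\alpha2 .$$

Substitution in (3) yields $\ln(\alpha/2)<1+(n-1)/\alpha$, contrary to the hypothesis.

The displayed value of $\alpha$ is at least $n/\ln n$. It therefore satisfies $\ln(\alpha/2e)\ge\ln n-\ln\ln n-2$, and the hypothesis holds. ∎

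### 5.2 Keeping the Quota Form

Nested tiers let a grant's price depend on its original quota as well as its residual. This gives up rollover and reduces the headroom exponentially.

**Theorem 5.2 (Nested tiers).** *Under (1), the tiered allocator is quota-monotone and admits every client feasible within $d$ whenever $m_j\ge(L_j+3)d_j$ for all $j$. With $L_j=\lceil\log_2 n\rceil+1$, it has headroom $\lceil\log_2 n\rceil+4$.*

*Proof.* Lemma 4.1 gives quota monotonicity. For $j\in J$, put $k_j=\kappa(d_j)$, so that $\tfrac12<d_j2^{-k_j}\le1$. By (2), grant $j$ starts with at least $d_j$ units in each tier $k_j,\dots,k_j+L_j$.

Call $j\in J$ *open* while it has an available unit in a tier $t\ge k_j$. All these grants start open, and no call is denied while they remain so. Suppose that some call is the first to close a grant $h$. Take the prefix ending with that call, and define $\Phi_j$ as before. Let $\tau_j\ge k_j$ be the highest tier in which $j$ has an available unit just before the call. Lemma 4.2 gives

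$$\sum_{j\in J}\Phi_j\le\sum_{j\in J}d_j2^{-\tau_j}. \tag{4}$$

Grant $j$ has spent all its units in tiers above $\tau_j$. Summing over the tiers $\tau_j+1,\dots,k_j+L_j$ shows that

$$\Phi_j\ge d_j\bigl(2^{-\tau_j}-2^{-k_j-L_j}\bigr)\ge d_j2^{-\tau_j}-2^{-L_j}.$$

This also holds when $\tau_j\ge k_j+L_j$, since the middle expression is then at most zero.

By the end of the prefix, $h$ has spent every tier $k_h,\dots,k_h+L_h$. Since $\tau_h\ge k_h$,

$$\Phi_h\ge d_h\bigl(2\cdot2^{-k_h}-2^{-k_h-L_h}\bigr)>d_h2^{-\tau_h}+\tfrac12-2^{-L_h}.$$

Adding these bounds and using (1) contradicts (4). Thus every grant in $J$ stays open, and the client is admitted. ∎

**Growing ledgers.** The number of grants need not be known. Give the $j$th grant ever created the permanent width $\lceil\log_2(2j(j+1))\rceil$. Condition (1) then always holds, and that grant needs a factor of at most $2\log_2(j+1)+5$. A quota can also be raised during a task by making the next units of its list available. By Lemma 4.1, this loses no continuation.

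**Running on first-fit.** Replace each grant by one subgrant per tier, with the same resources and with quota equal to its number of units in that tier. List subgrants by decreasing tier and then in declaration order. First-fit on this ledger is exactly the tiered allocator.

A grant with quota $m_j\ge1$ yields at most $\lceil\log_2 m_j\rceil+L_j+1$ subgrants, whose quotas sum to $m_j$. Raising $m_j$ only raises subgrant quotas, some of them from zero. With zero-quota placeholders, this is a capacity extension in the sense of [1]. The residual form thus still holds for the subgrant counters. It is given up only for the per-grant totals.

### 5.3 Paying for a Widening

Headroom also determines how to repair the revision that motivates [1], in which a widened grant starves a later call. Suppose an old ledger with quotas $d$ admits a client under any allocator. The client is feasible within $d$, and it remains so after grants are widened or reordered. An allocator with headroom $\alpha$ therefore admits it once all quotas are multiplied by $\alpha$.

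The lower bounds of Proposition 6.1 and Theorem 6.5 give the converse. Each uses quotas exactly $\alpha d$ and a feasible assignment that sends all calls on a resource to the same grant. That assignment defines an old ledger with disjoint grants and quotas $d$, on which every allocator admits the client. Widening it to the pair ledger and multiplying its quotas by $\alpha$ loses the client. The factors in Table 1 are thus also the worst-case cost of compensating for widenings by a uniform quota increase.

## 6 What No Allocator Can Guarantee

All bounds in this section use the pair ledger, and the allocator may be designed for it. We first recall the halving argument of Azar, Naor and Rom [3], which shows that Theorem 5.2 is within four of optimal.

**Proposition 6.1 (Halving [3]).** *For $n\ge2$, no allocator has headroom $\lfloor\log_2 n\rfloor$ on the pair ledger.*

*Proof.* Let $\alpha=\lfloor\log_2 n\rfloor$, give every grant quota $\alpha$, and select $2^\alpha$ grants. In each of $\alpha$ rounds, pair the selected grants, call each pair's shared resource once, and retain the grant that is charged. The last remaining grant is exhausted, so a call to its private resource is denied. Assign that call to it, and assign each pair call to the grant that was not retained. No grant receives more than one call. ∎

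### 6.1 From Preservation to a Tournament

Residual monotonicity concerns only which clients are admitted. Private resources turn it into a constraint on individual charges.

**Lemma 6.2 (Pairwise thresholds).** *Fix a residual-monotone allocator on the pair ledger. In a state with $r_h=x\ge1$ and $r_j=y\ge1$, the grant charged for $a_{hj}$ depends only on $h,j,x,y$. Write $(h,x)\to(j,y)$ if that grant is $h$. Then*

$$(h,x)\to(j,y),\quad x'\ge x,\quad 1\le y'\le y\qquad\Longrightarrow\qquad(h,x')\to(j,y').$$

*Proof.* By liveness, a state admits $t$ consecutive calls to $a_i$ exactly when $t\le r_i$. Take two states with residuals $r\le r'$ and a call $e$ admitted in the first, hence in both. Let $\rho,\rho'$ be the residuals after $e$. The first state admits $e$ followed by $\rho_i$ calls to $a_i$, so the second does too. Thus $\rho\le\rho'$.

If $r=r'$, symmetry gives $\rho=\rho'$. The charged grant is therefore a function $c(r,e)$ of the residuals and the call. Every vector $r$ occurs as the residual of a fresh state.

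Now let $r'$ exceed $r$ by one in coordinate $k$ only. Then

$$c(r',e)\in\{c(r,e),\,k\}, \tag{5}$$

because any other choice $i$ would give $\rho'_i=r_i-1<\rho_i$.

Apply (5) to $e=a_{hj}$. A grant $k\notin\{h,j\}$ cannot be charged, so its residual does not affect the choice. Raising $r_h$ preserves a choice of $h$. Likewise, raising $r_j$ preserves a choice of $j$, whose contrapositive gives the claim for $y'$. ∎

For $h\ne j$, exactly one of $(h,x)\to(j,y)$ and $(j,y)\to(h,x)$ holds. The relation may contain cycles. The next lemma shows that cycles cannot increase the quantity we need to bound. It is a standard consequence of Landau's description of score sequences [10], and we include a direct proof.

**Lemma 6.3 (Reciprocal scores).** *In a tournament on $N$ vertices with out-degrees $D(v)$, every $c>0$ satisfies*

$$\sum_v\frac1{D(v)+c}\le\sum_{i=0}^{N-1}\frac1{i+c}.$$

*Proof.* If an arc from $u$ to $v$ has $D(u)\le D(v)$, reverse it. By strict convexity, the left side strictly increases. There are finitely many tournaments on these vertices, so the process stops. Every arc then leads to a vertex of smaller out-degree. The tournament is acyclic, and its out-degrees are $0,\dots,N-1$. ∎

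### 6.2 Finding a Poorly Protected Grant

Fix a residual-monotone allocator and a sufficiently large $n$. Set

$$\ell=\ln n,\qquad K=\lceil\ell^2\rceil,\qquad M=n^2,\qquad F=2KM,\qquad Z=nF.$$

Also set $\Lambda=\ln(Z/M)=\ell+2\ln\ell+O(1)$. All implied constants are absolute. We will drain one grant from a residual of at most $Z$ down to $F$.

For $j\ne h$, let $s_{hj}(x)$ be the largest $y\le Kx$ with $(h,x)\to(j,y)$, or zero if there is none. This is the largest partner, up to a cap, against which $h$ pays at residual $x$. Define

$$S_h(x)=\sum_{j\ne h}s_{hj}(x),\qquad T_h(x)=S_h(x)+\frac{2nx}{K}.$$

By Lemma 6.2, these functions are nondecreasing in $x$.

**Lemma 6.4 (A poorly protected grant).** *Some grant $h$ satisfies*

$$\sum_{x=KM+1}^{Z}\frac1{T_h(x)}\le\frac\Lambda n. \tag{6}$$

*For this grant and every integer $x$ with $F\le x\le Z$,*

$$T_h(x)\ge\frac{nx}{2\Lambda}\qquad\text{and}\qquad S_h(x)\ge\Bigl(1-\frac{4\Lambda}K\Bigr)T_h(x). \tag{7}$$

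*Proof.* Form a tournament on the pairs $(h,x)$ with $1\le h\le n$ and $M<x\le Z$. If $h\ne j$ and $1/K\le x/y\le K$, orient the edge between $(h,x)$ and $(j,y)$ by $\to$. In all other cases $x\ne y$, and we orient it from the larger residual to the smaller.

Let $x>KM$. An out-neighbor $(j,y)$ of $(h,x)$ with $j\ne h$ has $y>M$, and either $y<x/K$ or $y\le s_{hj}(x)$. For each $j$, there are at most

$$\max\{x/K,\ s_{hj}(x)\}-M\;\le\; s_{hj}(x)+x/K-M$$

such neighbors. Within grant $h$ there are $x-1-M$ out-neighbors. Since $K\le n$,

$$D(h,x)+nM+1\le S_h(x)+\frac{(n-1)x}K+x\le T_h(x).$$

Lemma 6.3, with $N=n(Z-M)$ and $c=nM+1$, now gives

$$\sum_{h=1}^n\ \sum_{x=KM+1}^Z\frac1{T_h(x)}\le\sum_{i=nM+1}^{nZ}\frac1i\le\Lambda .$$

Averaging over $h$ proves (6).

For $F\le x\le Z$, the interval $(x/2,x]$ contains at least $x/2$ integers, all greater than $KM$. Each contributes at least $1/T_h(x)$ to (6). This proves the first bound in (7). That bound gives $2nx/K\le(4\Lambda/K)\,T_h(x)$, which proves the second. ∎

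### 6.3 Building the Lost Client

A partner has only one initial quota, so we must decide at which scale to use it. We distribute partners in proportion to the cost of crossing each scale.

**Theorem 6.5 (Cost of residual monotonicity).** *Let $n$ be sufficiently large, and put*

$$\alpha=\left\lfloor\frac n{\ln n+3\ln\ln n}\right\rfloor .$$

*For every residual-monotone allocator on the pair ledger, there are a vector $d$ and a client feasible within $d$ that is not admitted from quotas $\alpha d$. All these quotas are at most $n^4$. Hence no such allocator has headroom $\alpha$ or less.*

*Proof.* Take $h$ from Lemma 6.4, and write $S,T$ for $S_h,T_h$. Put $X=\alpha(F+1)$, so that $F<X\le Z$.

*Dividing the drain into phases.* Let $x_0=F$, $\delta_k=\lfloor x_k/K\rfloor$ and $x_{k+1}=x_k+\delta_k$. Let $P$ be the least index with $x_P\ge X$. We have $\delta_k\ge2M$ and $\delta_k\ge x_k/(2K)$. Since $X/F\le n$, it follows that $P=O(K\ell)$. For $k\ge1$,

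$$\delta_k\le\frac{x_{k-1}+\delta_{k-1}}K\le\delta_{k-1}+1+\frac{\delta_{k-1}}K\le\Bigl(1+\frac2K\Bigr)\delta_{k-1}.$$

By (7), $\delta_0/T(x_0)\le2\Lambda/(Kn)$. For $1\le k<P$, monotonicity of $T$ gives

$$\frac{\delta_{k-1}}{T(x_k)}\le\sum_{x_{k-1}<x\le x_k}\frac1{T(x)} .$$

These ranges are disjoint and lie within the range of (6). Combining the estimates with (7),

$$\sum_{k=0}^{P-1}\frac{\delta_k}{S(x_k)}\le\frac{1+4/K}{1-4\Lambda/K}\cdot\frac\Lambda n=\frac{\ell+2\ln\ell+O(1)}n. \tag{8}$$

*Assigning partners to phases.* For $0\le k<P$, set

$$p_k=\Bigl(1+\frac1\ell\Bigr)\frac{\alpha\,\delta_k}{S(x_k)} .$$

By (8) and the choice of $\alpha$, we have $\sum_kp_k\le1$ for large $n$. Independently place each $j\ne h$ in a set $J_k$ with probability $p_k$, leaving it unused with the remaining probability.

Let $Y_k=\sum_{j\in J_k}s_{hj}(x_k)$. Its mean is $(1+1/\ell)\alpha\delta_k\le2\alpha\delta_k$. Each grant contributes at most $Kx_k\le2K^2\delta_k$, so the variance is at most $4K^2\alpha\delta_k^2$. Chebyshev's inequality gives

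$$\Pr\Bigl[\,Y_k<\Bigl(1+\frac1{2\ell}\Bigr)\alpha\delta_k\Bigr]\le\frac{16K^2\ell^2}{\alpha}.$$

The sum of these probabilities over all phases is $O(\ell^{10}/n)$, which is less than one. Fix an assignment for which none of the events occurs.

For $j\in J_k$, set $d_j=\lfloor s_{hj}(x_k)/\alpha\rfloor$. Since $\delta_k\ge2n^2$,

$$\sum_{j\in J_k}d_j\ge\frac{Y_k}\alpha-n\ge\delta_k+\frac{\delta_k}{2\ell}-n\ge\delta_k. \tag{9}$$

Set $d_h=F+1$, and set $d_j=0$ for unused grants. The quotas $\alpha d$ are at most $KZ=2K^2n^3\le n^4$, and $h$ starts with quota $X$.

*Running the client.* Process the phases in the order $k=P-1,\dots,0$. Phase $k$ makes $\min(x_{k+1},X)-x_k\le\delta_k$ calls to resources $a_{hj}$ with $j\in J_k$, using each at most $d_j$ times. Inequality (9) makes this possible. After phase zero, the client calls $a_h$ a further $F+1$ times. Assigning each $a_{hj}$ to $j$ and each $a_h$ to $h$ shows that the client is feasible within $d$.

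We show by induction over calls that every pair call is charged to $h$. If all earlier ones were, then at a call to $a_{hj}$ in phase $k$ we have $r_h>x_k$. Partner $j$ is untouched, so $1\le r_j=\alpha d_j\le s_{hj}(x_k)$. By definition, $(h,x_k)\to(j,s_{hj}(x_k))$. Lemma 6.2 gives $(h,r_h)\to(j,r_j)$, as required.

The phases therefore leave $h$ with residual $x_0=F$, and the last private call is denied. ∎

Theorems 5.1 and 6.5 place the optimal headroom between $n/(\ln n+3\ln\ln n)$ and $\lceil n/(\ln n-\ln\ln n-2)\rceil$ for all large $n$. Both bounds are $(1+o(1))\,n/\ln n$.

### 6.4 Choosing the Rule at Random

The preceding client is tailored to the allocator. One might hope to defeat it by drawing the rule secretly, for example by shuffling the declaration order. A client chosen in advance still forces nearly linear headroom.

**Proposition 6.6 (Randomized allocators).** *Let $n$ be sufficiently large, $\lambda=\lceil\log_2 n\rceil$ and $1\le\alpha\le n/(32\lambda^2)$. For every distribution over residual-monotone allocators on the pair ledger, there are a fixed $d$ and a fixed client feasible within $d$ that is denied from quotas $\alpha d$ with probability at least $3/4$.*

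*Proof.* Choose $h$ uniformly and set $d_h=2^\lambda\ge\alpha+1$. Give each other grant $j$ an independent uniform level $k\in\{0,\dots,\lambda-1\}$, and set $d_j=2^k$. For $k=\lambda-1,\dots,0$, the client calls $a_{hj}$ exactly $2^k$ times for each $j$ of level $k$. It then calls $a_h$ a further $\alpha+1$ times. This client is feasible within $d$.

Fix a deterministic residual-monotone allocator, and put $z_k=\alpha2^k$. Say that $i$ *pays against* $j$ at level $k$ if $(i,z_k)\to(j,z_k)$. Each level defines a tournament on the grants. Any $t$ vertices of a tournament include one of out-degree at least $(t-1)/2$. Hence fewer than $n/(8\lambda)+1$ grants have out-degree below $n/(16\lambda)$ at a given level. With probability at least $7/8-\lambda/n$, the chosen $h$ has out-degree at least $n/(16\lambda)$ at every level.

Condition on such an $h$. The number of level-$k$ partners against which $h$ pays at level $k$ is binomial, with mean at least $n/(16\lambda^2)\ge2\alpha$. By Chebyshev's inequality, it is below $\alpha$ with probability at most $64\lambda^2/n$. Thus, with overall probability $7/8-o(1)$, every level has at least $\alpha$ such partners.

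Assume this, and assume that no pair call is denied. Suppose level $k$ begins with $r_h\le2z_k$, as the top level does. Its partners have residual at most $z_k$. If $r_h$ stayed above $z_k$ throughout the level, Lemma 6.2 would charge at least $\alpha2^k=z_k$ calls to $h$, a contradiction. So the level ends with $r_h\le z_k$. After level zero we have $r_h\le\alpha$, and a private call is denied.

The random instance does not depend on the allocator. Averaging over the allocator's distribution yields one fixed instance with the claimed probability. ∎

## 7 Related Work

**Consumable authority and revision.** Barth and Mitchell prove that online authorization cannot be monotone under all license widenings, and they study restricted licenses and reassignment as remedies [2]. Agenra keeps first-fit and certifies particular revisions, including capacity extensions [1]. Both works show that headroom one is unattainable on general overlapping grants. Neither bounds the spare quota required. We determine it when capacity extensions must remain harmless.

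**Online assignment.** Azar, Naor and Rom prove logarithmic bounds for restricted assignment on identical machines [3]. The algorithm of Aspnes et al. for unrelated machines gives headroom $O(\log n)$ for unequal quotas [4]. Kalyanasundaram and Pruhs analyze BALANCE for throughput [5]. These results do not compare the clients admitted under different capacities. Our upper bounds borrow the price comparison from this literature. The additions are the harmonic analysis of largest residual first and a nested price schedule that keeps quota monotonicity at an additive cost.

**Restricted online rules.** Udwani shows that deterministic allocation with unknown budgets cannot beat throughput ratio $1/2$ [6]. Our allocators know all quotas, and we require complete workflows. Feldman, Fiat and Roytman prove a linear lower bound for posted prices on unrelated machines [7]. Their jobs have machine-dependent sizes. For our unit calls, Theorem 5.2 shows that prices achieve logarithmic headroom, so the obstruction here has a different source. Wang, Xu and Zhang study load balancing that is monotone in a machine's speed for the sake of truthfulness [8]. That condition concerns the work a machine receives, while ours concerns which clients complete.

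**Capacity anomalies.** The example in Section 3 resembles Belady's paging anomaly [11]. Nesting the available units follows the same idea as the inclusion property of stack algorithms [9].

## 8 Discussion and Conclusion

Agenra's capacity theorem does not force the use of first-fit, but it limits every deterministic live replacement. If more residual quota must always preserve continuations, the best worst-case headroom is asymptotic to $n/\ln n$. Requiring preservation only under quota increases lowers this to $\log_2 n+O(1)$. What is lost is the ability to summarize a running task by one residual per grant.

These are worst-case results. The lower bound uses widely differing quotas and a ledger in which every two grants overlap, so sparse ledgers may need much less. It also uses liveness and monotonicity, and we do not know whether invariance under rollover alone forces the same bound. A logarithmic gap remains for randomized rules. We have not mechanized the proofs or measured the allocators on deployed policies.

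## References

[1] B. Ammanaghatta Shivakumar, S. Priya and P. Gao. Agenra: A Language and Verified Core for Stateful LLM Agent Authorization. arXiv:2608.22868, 2026.

[2] A. Barth and J. C. Mitchell. Managing Digital Rights using Linear Logic. *LICS*, 127–136, 2006.

[3] Y. Azar, J. Naor and R. Rom. The Competitiveness of On-Line Assignments. *Journal of Algorithms* 18(2), 1995.

[4] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-Line Routing of Virtual Circuits with Applications to Load Balancing and Machine Scheduling. *Journal of the ACM* 44(3), 1997.

[5] B. Kalyanasundaram and K. R. Pruhs. An Optimal Deterministic Algorithm for Online b-Matching. *Theoretical Computer Science* 233, 2000.

[6] R. Udwani. Adwords with Unknown Budgets and Beyond. arXiv:2110.00504.

[7] M. Feldman, A. Fiat and A. Roytman. Makespan Minimization via Posted Prices. arXiv:1705.01965, 2017.

[8] W. Wang, C. Xu and Y. Zhang. Online Selfish Load Balancing. arXiv:2412.20711.

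[9] R. L. Mattson, J. Gecsei, D. R. Slutz and I. L. Traiger. Evaluation Techniques for Storage Hierarchies. *IBM Systems Journal* 9(2), 1970.

[10] H. G. Landau. On Dominance Relations and the Structure of Animal Societies III: The Condition for a Score Structure. *Bulletin of Mathematical Biophysics* 15, 1953.

[11] L. A. Belady, R. A. Nelson and G. S. Shedler. An Anomaly in Space-Time Characteristics of Certain Programs Running in a Paging Machine. *Communications of the ACM* 12(6), 1969.
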